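\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lK}{\ensuremath{\mathsf{K}}}
\newcommand{\lKf}{\ensuremath{\mathsf{K4}}}
\newcommand{\lD}{\ensuremath{\mathsf{D}}}
\newcommand{\lT}{\ensuremath{\mathsf{T}}}
\newcommand{\lDf}{\ensuremath{\mathsf{D4}}}
\newcommand{\lSv}{\ensuremath{\mathsf{S5}}}
\newcommand{\cP}{\ensuremath{\mathsf{P}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXP}}}
\newcommand{\Sat}{\ensuremath{\mathrm{Sat}^{\Box}}}
\newcommand{\SatOne}{\ensuremath{\mathrm{Sat}^{\Box}_{1}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\lVert #1\rVert}

\title{Diamond-free Fragments over D, T, D4, and S5:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
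We revisit Achilleos's classification of satisfiability for diamond-free formulas (in negation normal form), with one or arbitrarily many variables, in a fixed multimodal logic that combines \lD, \lT, \lDf, and \lSv\ through inclusion axioms. We give a short, self-contained proof. Each logic is reduced to a single frame of words, and a single one-variable formula yields all the \PSPACE\ and \EXP\ lower bounds. We obtain the three \EXP- and \PSPACE-completeness clauses of the classification as originally stated. The fourth clause, as originally stated, turns out to be equivalent to $\cP=\PSPACE$. We correct it and determine the complexity for every logic that it covers.
\end{abstract}

\section{Introduction}

Satisfiability is \PSPACE-complete for many of the basic modal logics, as Ladner showed \cite{Ladner}, and Demri found that one axiom $\Box_2\phi\to\Box_1\phi$ between two modalities can make it \EXP-complete \cite{Demri}. To locate the source of such hardness, one can restrict the number of variables \cite{Halpern,CR} or the available operators \cite{HSS}.

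Achilleos \cite{Ach} considered formulas in negation normal form that have no diamonds. Such a formula cannot ask for a new world, but a serial accessibility relation supplies one anyway. His main theorem \cite[Theorem~1]{Ach} concerns all combinations of \lD, \lT, \lDf, and \lSv\ in which some accessibility relations are required to be contained in others. Its first three clauses give conditions under which diamond-free satisfiability is \EXP- or \PSPACE-complete, even with one variable. Its fourth clause says that for all remaining logics the problem is \NP-complete, and in \cP\ with one variable.

We give a simpler proof of this classification, with one necessary change to the statement. We prove the first three clauses in full. We do not prove the fourth as it stands, because it is false unless $\cP=\PSPACE$: it covers the logic with two \lD\ modalities and a \lT\ modality above one of them, whose diamond-free, 1-variable fragment is \PSPACE-complete. Theorem~\ref{thm:main} is the corrected classification of the same family of logics, and Corollary~\ref{cor:orig} compares it with the original.

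The only earlier proof we know is the one in \cite{Ach}. It first treats four particular logics, using the \PSPACE-hardness of variable-free \lK\ \cite{CR}, a simulation of Turing machines, and two translations that eliminate variables. Further translations, justified by simulating one tableau with another, then carry the bounds to the general case. Our proof needs no intermediate logics and no translations between them. We show once that a satisfiable diamond-free formula is satisfiable in a fixed tree of words. In that tree the minimal modalities are functions, so negation is available for them, and we can write down a computation directly with one variable. The same lemma gives the upper bounds. The only results we import are Cook's theorem \cite{Cook}, Savitch's theorem \cite{Savitch}, and the characterizations of \PSPACE\ and \EXP\ by alternation \cite{CKS}.

Several ingredients come from earlier work. Our words are the tableau prefixes of \cite{Ach}. From the same paper we take the marker $q\wedge\Box q$ with interleaved zeros, and the idea of saving space by visiting one distinguished child last. One-variable encodings along a line appear in temporal logic in the work of Demri and Schnoebelen \cite{DS}, and Rybakov and Shkatov \cite{RS} encode machines directly in this way. The simulation of alternating machines follows Fischer and Ladner \cite{FL}. The relations we put on types are of the kind familiar from filtration, type elimination is due to Pratt \cite{Pratt}, and guessing an ultimately periodic path is the method of Sistla and Clarke \cite{SC}. The \EXP\ upper bound was already known from \cite{DdN}.

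\section{Logics, Words, and Satisfiability}

A \emph{logic} is a triple $(N,\subset,F)$. Here $N=\{1,\dots,|N|\}$ is a nonempty set of agents, $\subset$ is a strict partial order on $N$, and $F(i)\in\{\lD,\lT,\lDf,\lSv\}$ for each $i\in N$. We write $i\subseteq j$ if $i\subset j$ or $i=j$. Agent $i$ is \emph{reflexive} if $F(i)\in\{\lT,\lSv\}$ and \emph{transitive} if $F(i)\in\{\lDf,\lSv\}$.

A family $(R_i)_{i\in N}$ of binary relations on a set is \emph{closed} if $R_i\subseteq R_j$ whenever $i\subset j$, and $R_i$ is reflexive for reflexive $i$, transitive for transitive $i$, and symmetric when $F(i)=\lSv$. A closed family stays closed if we take its inverse image under a map, or if we add one set of loops to all of its relations. A \emph{frame} is a nonempty set with a closed family of serial relations, and a \emph{model} is a frame with a valuation of the variables.

The \emph{diamond-free formulas} are given by
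\[
\phi ::= p \mid \neg p \mid \bot \mid \top \mid \phi\wedge\phi \mid \phi\vee\phi \mid \Box_i\phi \qquad (i\in N),
\]
with the usual Kripke semantics. We write \Sat\ for their satisfiability problem and \SatOne\ for its restriction to one variable. The logic is fixed and is not part of the input. Hardness refers to polynomial-time many-one reductions.

A \emph{letter} is a $\subset$-minimal agent $x$ with $F(x)\in\{\lD,\lDf\}$. Let $G$ be the set of letters, let $\eps$ be the empty word, and put
\[
G_i=\{x\in G\mid x\subseteq i\},\qquad
S_i=\begin{cases}G_i\cup\{\eps\}&\text{if some $j\subseteq i$ is reflexive,}\\ G_i&\text{otherwise.}\end{cases}
\]
Since there is a minimal agent $j\subseteq i$, the set $S_i$ is nonempty. The \emph{weight} $\wt{A}$ of a set $A\subseteq G$ counts each \lD\ letter twice and each \lDf\ letter once.

\subsubsection*{The word frame}

A word over $G$ is \emph{reduced} if it has no factor $xx$ with $F(x)=\lDf$. The reduced words form a tree $W$ with root $\eps$, in which an \emph{$x$-edge} joins $w$ to its child $wx$. For $w\in W$ and $\sigma\in G\cup\{\eps\}$, let $w\cdot\sigma$ be $w\sigma$ if this word is reduced, and $w$ otherwise. From now on, $(R_i)_{i\in N}$ is the least closed family on $W$ such that $w\,R_x\,(w\cdot x)$ for all $w\in W$ and $x\in G$. Let $\F=(W,(R_i)_{i\in N})$.

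\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item[(a)] $w\,R_i\,(w\cdot\sigma)$ for all $\sigma\in S_i$. In particular, $\F$ is a frame.
\item[(b)] For a letter $x$, the relation $R_x$ is the function $w\mapsto w\cdot x$.
\item[(c)] If $wR_iv$, then the tree path between $w$ and $v$ has at most one edge, or consists of $G_j$-edges for some transitive $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. The least family is built upwards along $\subset$. To obtain $R_i$, start from $w\mapsto w\cdot i$ if $i$ is a letter and from $\bigcup_{j\subset i}R_j$ otherwise, and take the reflexive, transitive, or equivalence closure if $F(i)$ requires it. For a \lDf\ letter the function is idempotent, hence already transitive, and (b) follows.

By induction, $R_i$ is contained in the equivalence relation of being connected by $G_i$-edges. This gives (c) for transitive $i$. For any other $i$, a pair in $R_i$ is a loop, an edge, or a pair in some $R_j$ with $j\subset i$, so (c) follows by induction.
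\qed
\end{proof}

\subsubsection*{Types}

Fix a diamond-free formula $\phi$, and let $d$ be its modal depth, that is, the nesting depth of its boxes. A \emph{type} is a tuple $t=(t_0,(t_i)_{i\in N})$ of sets of subformulas of $\phi$ such that:
\begin{itemize}
\item $t_0$ contains neither $\bot$ nor a pair $p,\neg p$, and it contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions;
\item if $\Box_i\psi\in t_0$, then $\psi\in t_i$;
\item $t_j\subseteq t_i$ when $i\subset j$, and $t_i\subseteq t_0$ when $i$ is reflexive.
\end{itemize}
There are $2^{O(|\phi|)}$ types. Every world of a model has a type, in which $t_0$ collects the subformulas true at that world and $t_i$ those true at all of its $i$-successors. For types $s$ and $t$, write $s\to_i t$ if
\begin{enumerate}
\item[(1)] $s_i\subseteq t_0$;
\item[(2)] $s_j\subseteq t_j$ whenever $i\subseteq j$ and $j$ is transitive;
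\item[(3)] $s_j=t_j$ whenever $i\subseteq k\subseteq j$, $F(k)=\lSv$, and $j$ is transitive.
\end{enumerate}

\begin{lemma}\label{lem:types}
The family $(\to_i)_{i\in N}$ is closed. If, in some model, a world of type $s$ has an $i$-successor of type $t$, then $s\to_i t$.
\end{lemma}

\begin{proof}
All three conditions become weaker as $i$ increases, which gives the inclusions. If $i$ is reflexive, then $t_i\subseteq t_0$, so $t\to_i t$. If $i$ is transitive and $r\to_i s\to_i t$, then $r_i\subseteq s_i\subseteq t_0$, while (2) and (3) compose; so $r\to_i t$. If $F(i)=\lSv$ and $s\to_i t$, then $s_j=t_j$ for all transitive $j\supseteq i$, and in particular $t_i=s_i\subseteq s_0$; so $t\to_i s$.

For the second claim, let $v$ be an $i$-successor of $w$. Condition (1) is clear. In (2), $v$ is a $j$-successor of $w$, and hence so is every $j$-successor of $v$. In (3), symmetry for $k$ also makes $w$ a $j$-successor of $v$, which gives the reverse inclusion.
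\qed
\end{proof}

For a letter $x$, an \emph{$x$-witness} for $s$ is a type $t$ such that $s\to_x t$ and, if $F(x)=\lDf$, also $t\to_x t$. A set of types is \emph{self-sufficient} if it contains an $x$-witness for each of its members and each letter $x$. A \emph{labeling} of a nonempty prefix-closed set $U\subseteq W$ is a map $\lambda$ from $U$ to types such that $\phi\in\lambda(\eps)_0$, and $\lambda(wx)$ is an $x$-witness for $\lambda(w)$ whenever $wx\in U$. Let $W_k$ be the set of words reachable from $\eps$ in at most $k$ steps of $\bigcup_i R_i$.

\begin{lemma}\label{lem:main}
Let $U$ be prefix-closed, with $W_d\subseteq U\subseteq W$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\phi$ is satisfiable;
\item[(ii)] some self-sufficient set contains a type $t$ with $\phi\in t_0$;
\item[(iii)] $U$ has a labeling;
\item[(iv)] $\phi$ is true at $\eps$ in some model on $\F$.
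\end{enumerate}
\end{lemma}

\begin{proof}
Assume (i), and take the set of types of the worlds in a model of $\phi$. By Lemma~\ref{lem:types}, each $\to_x$ is serial on this finite set. If $F(x)=\lDf$, follow $\to_x$ from a member $s$ until some type $t$ recurs; transitivity gives $s\to_x t\to_x t$. Hence (ii) holds. Given (ii), we obtain (iii) by choosing witnesses from the root downwards. Clearly (iv) implies (i).

It remains to derive (iv) from a labeling $\lambda$ of $U$. Let $\pi(w)$ be the longest prefix of $w$ in $U$, and let $B$ be the set of words in $U$ that have a child outside $U$. Define relations on $W$ by
\[
w\,Q_i\,v\quad\text{iff}\quad \lambda(\pi(w))\to_i\lambda(\pi(v))\ \text{ or }\ \pi(w)=\pi(v)\in B.
\]
This family is closed: it results from $(\to_i)$ by taking the inverse image under $\lambda$, adding loops on $B$, and taking the inverse image under $\pi$. Moreover, $w\,Q_x\,(w\cdot x)$ for every letter $x$. If $w\cdot x\in U$, this holds by the definition of a witness, and otherwise $\pi(w)=\pi(w\cdot x)\in B$. By minimality, $R_i\subseteq Q_i$ for all $i$.

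Make $p$ true exactly at those $w\in U$ with $p\in\lambda(w)_0$. We show by induction on $\psi$ that if $w\in W_k$, $\psi$ has modal depth at most $d-k$, and $\psi\in\lambda(w)_0$, then $\psi$ is true at $w$. The propositional cases follow from the definition of a type. Let $\psi=\Box_i\chi$ and $wR_iv$. Then $k<d$, so $v$ and all children of $w$ lie in $W_{k+1}\subseteq U$. Thus $w\notin B$, and $wQ_iv$ means that $\lambda(w)\to_i\lambda(v)$. Therefore $\chi\in\lambda(w)_i\subseteq\lambda(v)_0$, and $\chi$ is true at $v$ by induction. Taking $k=0$ and $\psi=\phi$ gives (iv).
\qed
\end{proof}

\begin{proposition}\label{prp:upper}
\begin{enumerate}
\item[(a)] \Sat\ is in \EXP.
\item[(b)] If $\wt{G_i}\le 2$ for all transitive $i$, then \Sat\ is in \PSPACE.
\item[(c)] Suppose that $\wt{G_i}\le 1$ for all transitive $i$. If $\wt{G}\le 2$, or if $|S_i|=1$ for all $i$, then \Sat\ is in \NP.
\item[(d)] If $\wt{G}\le 1$, then \SatOne\ is in \cP.
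\end{enumerate}
\end{proposition}

\begin{proof}
Each algorithm tests one of the conditions of Lemma~\ref{lem:main}.

(a) Start from all types, and keep deleting any type that has no remaining $x$-witness for some letter $x$. In exponential time this leaves the largest self-sufficient set, so we can test (ii).

(b) Call position $k$ of a word $x_1x_2\cdots$ a \emph{turn} if $k\le 2$ or $x_k\ne x_{k-2}$. A reduced word over a set of weight at most $2$ repeats one letter or alternates between two, so appending it to another word creates at most two turns. If $wR_iv$, then by Lemma~\ref{lem:frame}(c), $v$ results from appending such a word to a prefix of $w$. Hence the prefix-closed set $U$ of reduced words with at most $2d$ turns contains $W_d$. We test (iii) for this $U$.

A word has at most one child that does not end in a turn, which we call its \emph{straight} child. The subtree of $U$ below $w$ is determined by the last two letters $\ell$ of $w$ (all of $w$, if it is shorter) and the number $k$ of turns still allowed. Let $M=2^{O(|\phi|)}$ be the number of pairs $(t,\ell)$, where $t$ is a type. The nondeterministic procedure $\mathrm{Extend}(t,\ell,k)$ tests whether this subtree can be labeled by witnesses, starting with $t$ at its top. It performs the following round $M$ times, and accepts if no guess or call fails:
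\begin{quote}
For each child $wx\in U$ of the current word $w$, guess an $x$-witness for $t$. Call $\mathrm{Extend}$, with $k-1$, on each of these children that ends in a turn. If there is no straight child, accept. Otherwise move to the straight child, overwriting $(t,\ell)$.
\end{quote}
A labeling of the subtree supplies successful guesses. Conversely, an accepting run yields a labeling, by induction on $k$: if the run completes all $M$ rounds, then some pair $(t,\ell)$ occurs twice, and the rounds between the two occurrences can be repeated forever. We therefore guess $t$ with $\phi\in t_0$ and run $\mathrm{Extend}(t,\eps,2d)$. At most $2d+1$ calls are open at a time. Each stores a bounded number of types and counters, but not $w$ itself. Nondeterministic polynomial space equals \PSPACE\ \cite{Savitch}, which proves (b).

(c) Suppose first that $\wt{G}\le 2$. A tree path over a set of weight at most $1$ has at most one edge. So by Lemma~\ref{lem:frame}(c), the set $U$ of reduced words of length at most $d$ contains $W_d$. It has at most $2d+1$ elements, and we can guess a labeling.

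Now suppose that $S_i=\{\sigma_i\}$ for all $i$. Then $\sigma_i=\sigma_j$ when $i\subset j$; $\sigma_i=\eps$ for reflexive $i$; and $\sigma_i$ is $\eps$ or a \lDf\ letter for transitive $i$. Hence the functions $w\mapsto w\cdot\sigma_i$ form a closed family. By minimality and Lemma~\ref{lem:frame}(a), they are the relations $R_i$. So when $\phi$ is evaluated at $\eps$, each occurrence of a variable $p$ is evaluated at a single word $w$, which is read off the boxes above it. Replacing that occurrence by a variable $p_w$ and erasing the boxes turns (iv) into propositional satisfiability.

(d) Here $|W|\le 2$, so we can test (iv) by trying at most four valuations.
\qed
\end{proof}

\section{Lower Bounds from One Reduction}

By Lemma~\ref{lem:main} with $U=W$, it is enough to consider truth at $\eps$ in models on $\F$. For a word $u=x_1\cdots x_k$ over $G$, write $\Box_u$ for $\Box_{x_1}\cdots\Box_{x_k}$. Lemma~\ref{lem:frame}(b) has two consequences. First, if $wu$ is reduced, then $\Box_u\psi$ is true at $w$ iff $\psi$ is true at $wu$. Second, negation commutes with $\Box_x$ on $\F$ for every letter $x$. So if all boxes of $\psi$ are indexed by letters, we may write $\neg\psi$ for the diamond-free formula obtained by pushing the negation down to the variables.

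\begin{proposition}\label{prp:lower}
The problem \SatOne\ is
\begin{enumerate}
\item[(a)] \NP-hard if $\wt{G}\ge 2$;
\item[(b)] \PSPACE-hard if $\wt{G_i}\ge 2$ for some transitive $i$;
\item[(c)] \EXP-hard if $\wt{G_i}\ge 3$ for some transitive $i$;
\item[(d)] \PSPACE-hard if $\wt{G}\ge 3$ and $|S_i|\ge 2$ for some $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
A set of weight at least $2$ contains letters $y,z$ such that all powers of $a=yz$ are reduced: take two different letters, or one \lD\ letter twice. The worlds $a^k$ are distinct, so the substitution $p_k\mapsto\Box_a^kq$ reduces propositional satisfiability, which is \NP-hard \cite{Cook}, to \SatOne. This proves (a). We prove the other three parts together.

\medskip\noindent\emph{Two words.}
In (b), choose $a=yz$ as above over $G_i$, and let $b=a$. A set of weight at least $3$ has at least two letters, and for any two different letters $x,y$ in it, it contains a letter $z$ that is a \lD\ letter or differs from both. Using such $x,y,z$, we choose as follows.
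\begin{itemize}
\item In (c), take $x,y,z\in G_i$, and let $a=yz$ and $b=xz$.
\item In (d), if $S_i$ contains two letters $x,y$, take $z\in G$, and let $u=z$, $a=yu$, and $b=xu$. Otherwise $S_i=\{\eps,x\}$; take $y,z\in G$, and let $u=yz$, $a=u$, and $b=xu$.
\end{itemize}
In every case all words in $\{a,b\}^*$ are reduced. They factor uniquely over $\{a,b\}$, because $a$ and $b$ are equal or begin with different letters.

\medskip\noindent\emph{The machine.}
Alternating polynomial space equals \EXP, and alternating polynomial time equals \PSPACE\ \cite{CKS}. So a language of the class in question is decided by a one-tape machine that is deterministic and uses polynomial space in (b), alternating and uses polynomial space in (c), and alternating and uses polynomial time in (d). We may assume that all computations halt, and that every non-halting configuration is existential or universal and has two, possibly equal, successors. In (b) none is universal.

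Fix an input, and let $h$ bound the number of steps of every computation on it; in (d), take $h$ to be the polynomial time bound. By a configuration we mean one reachable on this input. Call it \emph{winning} if the machine accepts when started from it, and \emph{losing} otherwise.

Encode configurations cell by cell as strings of $n$ bits, with $n$ polynomial, recording the state at the scanned cell. Each bit of either successor then depends on a bounded number of bits of the current configuration. So in polynomial time we can write propositional formulas $\iota$ and $\tau$ with the following properties. The formula $\iota(c)$ says that $c$ is the initial configuration. For a configuration $c$ and $n$-bit strings $c_0,c_1$, the formula $\tau(c,c_0,c_1)$ says that
\begin{itemize}
\item $c$ is halting and accepting, and $c_0=c_1=c$; or
\item $c$ is existential, and $c_0=c_1$ is a successor of $c$; or
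\item $c$ is universal, and $c_0,c_1$ are its two successors.
\end{itemize}

\medskip\noindent\emph{The formula.}
Let $m=2n+3$, $e_0=a^m$, and $e_1=a^{m-1}b$. Call the words in $\{e_0,e_1\}^*$ \emph{nodes}. We mark nodes by a formula $\mu$ and read their configurations with an $n$-tuple $\beta$ of formulas:
\[
\mu=q\wedge\Box_aq,\qquad \beta=(\Box_a^3q,\ \Box_a^5q,\ \dots,\ \Box_a^{2n+1}q).
\]
Applying boxes to tuples componentwise, define
\begin{align*}
\theta&=\neg\mu\vee\bigl(\Box_{e_0}\mu\wedge\Box_{e_1}\mu\wedge\tau(\beta,\Box_{e_0}\beta,\Box_{e_1}\beta)\bigr),\\
\theta^*&=\begin{cases}\theta\wedge\Box_i\theta&\text{in (b) and (c),}\\[2pt]
\bigwedge_{k=0}^{mh}(\Box_i\Box_u)^k\theta&\text{in (d),}\end{cases}\\
\phi&=\mu\wedge\iota(\beta)\wedge\theta^*.
\end{align*}
Negation is applied only to formulas whose boxes are indexed by letters. So $\phi$ is a diamond-free formula in the one variable $q$, and it is computable in polynomial time.

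\medskip\noindent\emph{Claim: If the machine accepts, then $\phi$ is satisfiable.}
For every winning $c$ there are winning $c_0,c_1$ with $\tau(c,c_0,c_1)$. Starting from the initial configuration at $\eps$, we can thus assign a winning configuration $c(v)$ to each node $v$ so that $\tau(c(v),c(ve_0),c(ve_1))$ holds. In (b), where $e_0=e_1$, there is no conflict, because $c_0=c_1$. If $c(v)=\gamma_1\cdots\gamma_n$, give $q$ the values
\[
1\ 1\ 0\ \gamma_1\ 0\ \gamma_2\ \cdots\ 0\ \gamma_n\ 0
\]
on the block $v,va,\dots,va^{m-1}$. The blocks are disjoint by unique factorization. Make $q$ false outside them. Each block ends in $0$ and has consecutive ones only at its start, so $\mu$ is true exactly at the nodes. At a node $v$, the tuple $\beta$ evaluates to $c(v)$. Hence $\theta$ is true throughout $W$, and $\phi$ is true at $\eps$.

\medskip\noindent\emph{Claim: If $\phi$ is satisfiable, then the machine accepts.}
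Let $\phi$ be true at $\eps$ in a model on $\F$. Then $\theta$ is true at every product of at most $mh$ factors $a,b$. In (b) and (c), this is because $R_i$ is transitive and $a,b$ are words over $G_i$. In (d), it is because, by Lemma~\ref{lem:frame}(a), the truth of $\Box_i\Box_u\psi$ at $w\in\{a,b\}^*$ implies that of $\psi$ at both $wa$ and $wb$. So $\theta$ is true at every node with at most $h$ factors $e_0,e_1$.

Call a node \emph{bad} if $\mu$ is true there and $\beta$ evaluates there to a losing configuration. If the machine rejects, then $\eps$ is bad. If a bad node $v$ satisfies $\theta$, then by the definition of $\tau$ its configuration is not halting, and one of $ve_0,ve_1$ is bad and carries a successor of that configuration. Iterating from $\eps$ gives a computation with $h+1$ steps, which is impossible.
\qed
\end{proof}

\section{The General Characterization}

The bounds of the last two sections match.

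\begin{theorem}\label{thm:main}
Fix a logic $(N,\subset,F)$ with $F(i)\in\{\lD,\lT,\lDf,\lSv\}$ for all $i\in N$.
\begin{enumerate}
\item If $\wt{G_i}\ge 3$ for some transitive $i$, then \Sat\ and \SatOne\ are \EXP-complete.
\item Otherwise, if $\wt{G}\ge 3$ and $|S_i|\ge 2$ for some $i$, then both are \PSPACE-complete.
\item Otherwise, if $\wt{G_i}=2$ for some transitive $i$, then both are \PSPACE-complete.
\item Otherwise, \Sat\ is \NP-complete, while \SatOne\ is \NP-complete if $\wt{G}\ge 2$ and is in \cP\ if $\wt{G}\le 1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Upper bounds for \Sat\ apply to \SatOne, and lower bounds for \SatOne\ apply to \Sat. Case 1 follows from Propositions \ref{prp:upper}(a) and \ref{prp:lower}(c). In cases 2 and 3, the upper bound is Proposition~\ref{prp:upper}(b), and the lower bounds are Proposition~\ref{prp:lower}(d) and (b), respectively. In case 4, the hypotheses of Proposition~\ref{prp:upper}(c) hold, and \Sat\ contains propositional satisfiability. Propositions \ref{prp:lower}(a) and \ref{prp:upper}(d) then settle \SatOne.
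\qed
\end{proof}

To compare this with \cite[Theorem~1]{Ach}, note that the ``pure'' subsets of $\min(i)$ in that paper are the subsets of $G_i$, and that such a set is ``simple'' when it contains a \lD\ letter. In our notation, the original clauses are the following.
\begin{enumerate}
\item[A1.] If, for some transitive $i$, the set $G_i$ contains three letters, or two letters of which at least one is a \lD\ letter, then \SatOne\ is \EXP-complete.
\item[A2.] Otherwise, if some $G_i$ contains three letters, or if some $G_i$ contains two letters and $G$ contains a \lD\ letter, then \SatOne\ is \PSPACE-complete.
\item[A3.] Otherwise, if, for some transitive $i$, the set $G_i$ contains two letters or a \lD\ letter, then \Sat\ and \SatOne\ are \PSPACE-complete.
\item[A4.] Otherwise, \Sat\ is \NP-complete and \SatOne\ is in \cP.
\end{enumerate}

\begin{corollary}\label{cor:orig}
Clauses A1, A2, and A3 hold for all logics $(N,\subset,F)$. Clause A4 holds for all of them if and only if $\cP=\PSPACE$.
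\end{corollary}

\begin{proof}
The condition of A1 is equivalent to that of case 1 of Theorem~\ref{thm:main}. A logic under A2 falls in case 2, and a logic under A3 falls in case 2 or case 3.

Let $N=\{1,2,3\}$, $F(1)=F(2)=\lD$, and $F(3)=\lT$, with $1\subset 3$ as the only inclusion. No agent is transitive and each $G_i$ is a singleton, so this logic comes under A4. But $\wt{G}=4$ and $S_3=\{\eps,1\}$, so its \SatOne\ is \PSPACE-complete. Hence A4 implies $\cP=\PSPACE$. Conversely, for every logic under A4 both problems are in \PSPACE\ and \Sat\ is \NP-hard, so $\cP=\PSPACE$ implies A4.
\qed
\end{proof}

\section{Final Remarks}

Theorem~\ref{thm:main} retains as much of A4 as can hold without a collapse of complexity classes. For a logic under A4, either we prove \Sat\ to be \NP-complete, or it is \PSPACE-hard. Likewise, either we prove \SatOne\ to be in \cP, or it is \NP-hard; the latter already happens for the unimodal logic \lD. The argument for A4 in \cite{Ach} ends with an appeal to Corollary~1 of that paper, whose hypothesis amounts to $\wt{G}\le 1$.

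Our upper bounds also account for the symmetry of \lSv, through condition (3) on types. The general tableau of \cite{Ach} has no rule for symmetry. For instance, with $F(1)=\lD$, $F(2)=\lSv$, and $1\subset 2$, it accepts the unsatisfiable formula $p\wedge\Box_1\Box_2\neg p$.

Finally, the four particular logics from which \cite{Ach} starts are now special cases. Their largest relation contains a serial one, so \lK\ and \lKf\ may be read as \lD\ and \lDf. Then $\lD_2\oplus_\subseteq\lKf$ falls in case 1 of Theorem~\ref{thm:main}, $\lD_2\oplus_\subseteq\lK$ falls in case 2, and both $\lD\oplus_\subseteq\lKf$ and $\lDf_2\oplus_\subseteq\lKf$ fall in case 3.

\end{document}
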